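\documentclass{amsart}
\usepackage{fullpage,bm}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}
\def\tB{{\tens{B}}}
\def\tE{{\tens{E}}}
\def\tW{{\tens{W}}}
\def\tX{{\tens{X}}}
\def\mA{{\bm{A}}}
\def\mG{{\bm{G}}}
\def\mM{{\bm{M}}}
\def\mGam{{\bm{\Gamma}}}
\def\vb{{\bm{b}}}
\def\ve{{\bm{e}}}
\def\vg{{\bm{g}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vz{{\bm{z}}}
\def\vpsi{{\bm{\psi}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\K{{\mathbb{K}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
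\def\Prob{{\mathbb{P}}}
\def\bcirc{{\mathrm{bcirc}}}
\def\brow{\beta_{\mathrm{row}}}
\def\bcol{\beta_{\mathrm{col}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\title{Clipped Quantile Randomized Kaczmarz for Tensor Linear Systems Corrupted in Every Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Measurements of tensor-valued signals often contain gross errors, and these need not be confined to a few slices. We consider the t-product system $\tA\tX=\tB$, where $\tA\in\R^{m\times l\times n}$ is known and $\tB\in\R^{m\times p\times n}$ has corruptions of arbitrary size. The guarantee of Castillo et al.\ for Quantile Tensor Randomized Kaczmarz (QTRK) relies on row slices of $\tB$ that are entirely uncorrupted, and corrupting a fraction $1/(pn)$ of the entries defeats both QTRK and its masked variant. We show that clipping the residual at a multiple of a quantile raises the tolerated fraction to a constant. For Gaussian $\tA$ and $m$ of order $l+\log n$, the resulting method converges at rate $1-c/l$ when an adversary corrupts any fraction below $0.239$ of the entries of every column slice. If the corrupted positions do not depend on $\tA$, any fraction below $1/2$ is tolerated with $m$ of order $l+\log(pn)$. The rate has the best order possible even without corruptions, and no noise-stable method can do with fewer than order $l+\log n$ row slices. We also prove guarantees for subgaussian and for deterministic measurement tensors.
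\end{abstract}
\maketitle

\section{Introduction}
Videos, hyperspectral images and other multi-modal signals are naturally stored as tensors, and recovering them from linear measurements is a form of \textit{tensor regression}. We study the tensor linear system
\begin{equation}\label{eq:system}
\tA\tX=\tB,
\end{equation}
in which $\tA\in\R^{m\times l\times n}$ is known, $\tX\in\R^{l\times p\times n}$ is sought, and $\tB\in\R^{m\times p\times n}$ is observed. The product is the t-product of Kilmer and Martin~\cite{KM}, which models multichannel circular convolution. Some entries of $\tB$, at unknown positions, carry \textit{corruptions} of arbitrary size, and all entries may carry small \textit{noise}.

Castillo et al.~\cite{QTRK} introduced Quantile Tensor Randomized Kaczmarz (QTRK) for this problem. Their main theorem is a linear convergence bound governed by the proportion $\brow$ of row slices of $\tB$ that contain at least one corruption. A row slice has $pn$ entries, so $\brow$ can equal $1$ when the proportion $\beta$ of corrupted entries is only $1/(pn)$. They ask for a guarantee in terms of corrupted entries instead of corrupted row slices. They also propose a masked variant, mQTRK, show that it can fail, and leave its repair open.

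\subsection{Contributions}
We address both questions with \textit{clipped Quantile Tensor Randomized Kaczmarz} (cQTRK). Like QTRK, it updates with one row slice at a time. It discards nothing, and uses a quantile only to cap the size of each residual entry. Its guarantees involve the largest proportion $\bcol$ of corrupted entries in a column slice, and do not involve $\brow$. One always has $\beta\le\bcol\le\brow$, with $\bcol=\beta$ when the column slices are corrupted equally often. Without noise, our bounds read
\[
\E\|\tX^{(k)}-\tX_\star\|_F^2\le(1-r)^k\|\tX^{(0)}-\tX_\star\|_F^2
\]
for every initialization, where $\tX_\star$ is the true signal.
\begin{enumerate}[(i)]
\item For every injective $\tA$ we obtain $r>0$ when $\bcol$ is below an explicit positive level (Theorem~\ref{thm:det} and Corollary~\ref{cor:any}).
\item Our main result, Theorem~\ref{thm:gauss}, treats Gaussian $\tA$, the model of the synthetic experiments in~\cite{QTRK}. It gives $r=c/l$ for adversarial corruptions with any fixed $\bcol<\beta_\star\approx0.239$, once $m$ is of order $l+\log n$. The threshold becomes $1/2$ for positions independent of $\tA$, with $m$ of order $l+\log(pn)$. Every row slice, and even every tube, may be corrupted.
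\item For independent isotropic subgaussian row slices, the same rate and the same order $l+\log n$ hold with a smaller constant proportion of adversarial corruptions (Theorem~\ref{thm:subg}).
\item The order $1/l$ of the rate and the threshold $1/2$ are optimal, and $\beta_\star$ is sharp for cQTRK. For Gaussian $\tA$, every noise-stable method needs order $l+\log n$ row slices (Section~\ref{sec:opt}).
\end{enumerate}
The change of algorithm is necessary, since QTRK and mQTRK fail at $\beta=1/(pn)$ for every quantile level (Remark~\ref{rem:fail}). So is the use of $\bcol$ in place of $\beta$ (Remark~\ref{rem:half}).

\subsection{Organization}
Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:cqtrk} defines cQTRK and analyzes it for a deterministic tensor. Section~\ref{sec:random} treats random tensors, and Section~\ref{sec:opt} contains the lower bounds.

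\section{Background and Related Work}\label{sec:background}

\subsection{Notation}
Following~\cite{QTRK}, we write $\vx$, $\mA$ and $\tA$ for vectors, matrices and tensors. We call $\tA_{i::}$ a \textit{row slice}, $\tA_{:j:}$ a \textit{column slice} and $\tA_{ij:}$ a \textit{tube}. We let $[m]=\{1,\dots,m\}$, index the third mode by $\Z_n$, and put $N=mn$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\vu_S$ for the restriction of $\vu$ to a set $S$, and $g$ for a standard normal variable with distribution function $\Phi$.

\subsection{The Kaczmarz Method for Corrupted Systems}
The Kaczmarz method~\cite{Kac} solves a matrix system by projecting onto one equation at a time, and its randomized form converges linearly on consistent systems~\cite{SV}. Haddock, Needell, Rebrova and Swartworth~\cite{HNRS} made it robust by skipping equations whose residual exceeds a quantile. They proved convergence for random matrices with independent rows, and Steinerberger~\cite{Ste} gave a deterministic condition. Later work covers block updates~\cite{CJNR}, subsampled quantiles~\cite{CCMW} and averaging under noise~\cite{SR}. For streaming rows with randomly placed corruptions of adversarial value, Battaglia et al.~\cite{BCC} reach a corruption level of about $0.069$.

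A second approach bounds the step length. QuantileSGD~\cite{HNRS} takes $\ell_1$ subgradient steps whose length is a residual quantile, and it is the closest ancestor of our method; see also~\cite{JNR}. Our clipping function is Huber's~\cite{Hub}, and holding a step size fixed over an epoch is standard for sharp objectives~\cite{YL}. The margin condition below is the usual condition for $\ell_1$ decoding~\cite{CT}. Dwork, McSherry and Talwar~\cite{DMT} identified $\beta_\star$ as the threshold of $\ell_1$ decoding for matrices with independent Gaussian entries.

These random matrix results do not apply to~\eqref{eq:system} in our range. Each column slice gives $mn$ equations in $ln$ unknowns, but the equations are the cyclic shifts of only $m$ independent ones. Keeping one shift of each would require $m\ge ln$.

\subsection{Tensor t-product Algebra}\label{subsec:algebra}
The t-product acts separately on each column slice. Identifying a column slice of $\tX$ with $\vx\in\R^{ln}$, the action is given by the matrix $\mA\in\R^{N\times ln}$ with
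\[
(\mA\vx)_{ih}=\sum_{a\in[l]}\sum_{t\in\Z_n}\tA_{i,a,h-t}\,x_{at},\qquad (i,h)\in[m]\times\Z_n .
\]
This is the block-circulant matrix $\bcirc(\tA)$ of~\cite{KM}. We denote by $\mA_i=\bcirc(\tA_{i::})$ the $n$ rows that come from the $i$th row slice. The tensor transpose $\tA^*$ corresponds to $\mA^\top$.

We use the following real form of the Fourier diagonalization. Let $\Omega=\{0,\dots,\lfloor n/2\rfloor\}$ and $\chi_\omega(h)=e^{2\pi\mathrm i\omega h/n}$. Put $(d_\omega,\K_\omega)=(1,\R)$ if $\omega\in\{0,n/2\}$ and $(d_\omega,\K_\omega)=(2,\C)$ otherwise. For $\omega\in\Omega$ define
\[
\mG_\omega=\frac1{\sqrt n}\sum_h\tA_{::h}\overline{\chi_\omega(h)},\qquad
\mGam_\omega=\sqrt{d_\omega}\,\mG_\omega\in\K_\omega^{m\times l},\qquad
\vx_\omega=\sqrt{\frac{d_\omega}n}\sum_h\vx_{:h}\overline{\chi_\omega(h)}\in\K_\omega^l .
\]
The maps $\tA\mapsto(\mGam_\omega)_\omega$ and $\vx\mapsto(\vx_\omega)_\omega$ are bijective real-linear isometries, and
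\begin{equation}\label{eq:fourier}
(\mA\vx)_{:h}=\sum_{\omega\in\Omega}\re\big(\mGam_\omega\vx_\omega\chi_\omega(h)\big),\qquad
\frac{\|\mA\vx\|^2}{N}=\frac1m\sum_{\omega\in\Omega}\frac{\|\mGam_\omega\vx_\omega\|^2}{d_\omega}.
\end{equation}
If $\vg$ is the $i$th row of $\mG_\omega$, the circulant matrix $\mA_i\mA_i^\top$ has eigenvalue $n\|\vg\|^2$ at frequency $\omega$.

\subsection{Tensor Randomized Kaczmarz and Its Quantile Variants}
Tensor Randomized Kaczmarz (TRK), due to Ma and Molitor~\cite{MM}, samples $i\in[m]$ and performs the projection
\begin{equation}\label{eq:trk}
\tX^{(k+1)}=\tX^{(k)}-\tA_{i::}^*(\tA_{i::}\tA_{i::}^*)^{-1}(\tA_{i::}\tX^{(k)}-\tB_{i::}).
\end{equation}
Lee and Choi~\cite{LC} damp the inverse in~\eqref{eq:trk} to handle noisy systems, and we use a similar device.

QTRK~\cite{QTRK} flags the residual entries whose magnitude exceeds the $q$-quantile and samples $i$ among the row slices with no flag. The variant mQTRK samples any $i$ and applies~\eqref{eq:trk} to the column slices with no flag in that row slice. Theorem~1 of~\cite{QTRK} states that QTRK satisfies $\E\|\tX^{(k)}-\tX_\star\|_F\le R^k\|\tX^{(0)}-\tX_\star\|_F$, with
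\[
R=\Big(1-\frac{1-\brow}q\Big)\Big(1+\frac{\|\mA\|\max_i\|\mA_i^\dagger\|}{\sqrt{m(1-\beta-q)}}\Big)+\Big(1-\frac{\brow}q\Big)\big(1-\sigma_{\min}(\bar{\bm P})\big).
\]
Here $\bar{\bm P}$ is the average of the projections $\mA_i^\dagger\mA_i$ over the uncorrupted row slices. As printed in the March 2025 version, this statement needs further hypotheses, since $\brow=0$ and $q=1/2$ give $R<0$. We do not use it, and we compare our results with the limits of the algorithm itself. We know of no later guarantee for a tensor Kaczmarz method that allows a constant proportion of the entries of a random system to be corrupted arbitrarily.

\section{Clipped Quantile Tensor Randomized Kaczmarz}\label{sec:cqtrk}
We observe
\[
\tB=\tA\tX_\star+\tB_{\mathrm{corr}}+\tW,
\]
where $\tB_{\mathrm{corr}}$ is sparse and $\tW$ is noise. The setting of~\cite{QTRK} is $\tW=0$. Both tensors may depend on $\tA$ and $\tX_\star$, and they are fixed before the algorithm starts.

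\begin{definition}
For $j\in[p]$ let $C_j=\{(i,h):(\tB_{\mathrm{corr}})_{ijh}\ne0\}$. We define $\bcol=\max_j|C_j|/N$.
\end{definition}

The following variation on~\cite[Remark 3]{QTRK} shows why the exact projection has to be given up.

\begin{remark}\label{rem:fail}
Let $\tW=0$ and add $1$ to one entry of each tube $\tB_{i1:}$. Then $\beta=1/(pn)$, $\bcol=1/n$ and $\brow=1$. Whenever QTRK or mQTRK updates the first column slice using row slice $i$, the new value $\vx$ solves the corrupted equations of that row slice, so $\|\mA_i(\vx-\vx_\star)\|=1$. The error in this column slice therefore never falls below $\min\{\|\vx^{(0)}-\vx_\star\|,1/\|\mA\|\}$, whatever $q$ is.
\end{remark}

\begin{definition}
For an array $\vy$ with $N$ entries and $0<q<1$, let $Q_q(\vy)$ be the $\lceil qN\rceil$-th smallest absolute value of an entry. For $\tau\ge0$ let $\psi_\tau(y)=\sign(y)\min\{|y|,\tau\}$, applied entrywise to arrays. For a positive semidefinite matrix $\bm S$, let $\bm S\vee\lambda$ be obtained by raising all eigenvalues below $\lambda$ to $\lambda$. This operation is applied to a tube through its circulant matrix.
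\end{definition}

Algorithm~\ref{alg:c} modifies~\eqref{eq:trk} in two ways. It clips the residual, at a separate level in each column slice, and it puts a floor under the spectrum of $\tA_{i::}\tA_{i::}^*$. The quantiles are recomputed every $T$ iterations; the schedule of QTRK is $T=1$.

\begin{algorithm}[h]
\caption{Clipped Quantile Tensor Randomized Kaczmarz (cQTRK)}\label{alg:c}
\begin{algorithmic}[1]
\Procedure{cQTRK}{$\tA,\tB,\tX^{(0)}$, quantile level $q$, clipping factor $\theta$, floor $L$, period $T$, $K$}
\For{$k=0,1,\dots,K-1$}
\State{If $T$ divides $k$, set $\tau_j=\theta\,Q_q\big((\tA\tX^{(k)}-\tB)_{:j:}\big)$ for all $j\in[p]$}
\State{Draw $i$ uniformly from $[m]$ and set $\tE=\tA_{i::}\tX^{(k)}-\tB_{i::}$}
\State{Replace each entry $\tE_{1jh}$ by $\psi_{\tau_j}(\tE_{1jh})$}
\State{$\tX^{(k+1)}=\tX^{(k)}-\tA_{i::}^*(\tA_{i::}\tA_{i::}^*\vee nL)^{-1}\tE$}
\EndFor
\State\Return{$\tX^{(K)}$}
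\EndProcedure
\end{algorithmic}
\end{algorithm}

For $L>0$ let $\mM_i=nL(\mA_i\mA_i^\top\vee nL)^{-1}\mA_i$, and let $\mM$ be the matrix with blocks $\mM_i$. Each block is a contraction applied to $\mA_i$, and a singular value $t$ of $\mA_i$ becomes $t\min\{1,nL/t^2\}$. Hence
\begin{equation}\label{eq:M}
\|\mM\|\le\|\mA\|,\qquad\|\mM_i\|^2\le nL .
\end{equation}
On a column slice with data $\vb$ and clipping level $\tau$, the update is
\begin{equation}\label{eq:step}
\vx^+=\vx-\frac1{nL}\mM_i^\top\vpsi_{i:},\qquad\text{where }\vpsi=\psi_\tau(\mA\vx-\vb).
\end{equation}

\begin{definition}
Let $\sigma=\|\mA\|/\sqrt N$ and $\rho_L=\|\mA-\mM\|/\sqrt N$. For $C\subseteq[m]\times\Z_n$ and $0<t\le1$, define
\[
\mu(C)=\min_{\|\vx\|=1}\frac{\|(\mA\vx)_{C^c}\|_1-\|(\mA\vx)_C\|_1}N,\qquad
s(t)=\min_{|S|\ge tN}\ \min_{\|\vx\|=1}\frac{\|(\mA\vx)_S\|}{\sqrt{|S|}}.
\]
We call $\mu(C)$ the margin of $C$.
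\end{definition}

Both $\mu(C)$ and $s(t)$ are at most $\sigma$. The margin is nonincreasing in $C$, and $s(t)$ is nondecreasing in $t$. Also $\rho_L=0$ when $nL\ge\max_i\|\mA_i\|^2$. The quantity $s(t)$ is a normalized form of the restricted singular value of~\cite{Ste}.

\subsection{Convergence Analysis of cQTRK}
Lemma~\ref{lem:quantile} shows that the quantile is comparable to the error. Lemma~\ref{lem:step} analyzes one step, and Lemma~\ref{lem:period} analyzes the steps between two quantile computations. In these lemmas we fix a column slice, with solution $\vx_\star$, data $\vb$, corrupted set $C$ and noise $\vw$. We write $\ve=\vx-\vx_\star$ and $\nu=\|\vw\|/\sqrt N$. Outside $C$, the residual $\mA\vx-\vb$ equals $\mA\ve-\vw$. The upper bound in the first lemma follows~\cite{Ste} and~\cite[Lemma 2]{QTRK}.

\begin{lemma}[Two-Sided Quantile Bound]\label{lem:quantile}
Let $0<\kappa\le\min\{q,1-q\}-\bcol$. For every $\vx$,
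\[
s(q-\bcol)\,\|\ve\|-\frac\nu{\sqrt\kappa}\le Q_q(\mA\vx-\vb)\le\frac{\sigma\|\ve\|+\nu}{\sqrt\kappa}.
\]
\end{lemma}
\begin{proof}
Call the quantile $Q$. At least $(1-q)N$ residual entries have magnitude at least $Q$, and at least $\kappa N$ of them lie outside $C$. Thus $\sqrt{\kappa N}\,Q\le\|\mA\ve-\vw\|\le\sqrt N(\sigma\|\ve\|+\nu)$.

The set $S$ of positions outside $C$ where the residual has magnitude at most $Q$ satisfies $|S|\ge(q-\bcol)N\ge\kappa N$. The lower bound follows on dividing $\sqrt{|S|}\,Q\ge\|(\mA\ve)_S\|-\sqrt N\nu$ by $\sqrt{|S|}$.
\end{proof}

\begin{lemma}[One Clipped Step]\label{lem:step}
Let $\alpha\le\mu(C)-\rho_L$. For every $\vx$ and $\tau\ge0$, the step~\eqref{eq:step} satisfies $\|\ve^+-\ve\|\le\tau/\sqrt L$, $\|\E\ve^+-\ve\|\le\sigma\tau/L$, and
\[
\E\|\ve^+\|^2\le\|\ve\|^2-\frac{2\tau}L\Big(\alpha\|\ve\|-2\nu-\frac34\tau\Big).
\]
\end{lemma}
\begin{proof}
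We have $\|\vpsi_{i:}\|\le\tau\sqrt n$, $\|\vpsi\|\le\tau\sqrt N$ and
\begin{equation}\label{eq:mean}
\E\ve^+-\ve=-\frac1{NL}\mM^\top\vpsi .
\end{equation}
With~\eqref{eq:M}, this proves the first two bounds.

Let $\vu=\mA\ve$. For every real $y$ we have $y\psi_\tau(y)=\min\{y^2,\tau|y|\}\ge\tau|y|-\tau^2/4$. At a position outside $C$, with entries $u$ and $w$, it follows that
\[
u\,\psi_\tau(u-w)\ge\tau|u-w|-\tau^2/4-\tau|w|\ge\tau|u|-2\tau|w|-\tau^2/4 .
\]
A position in $C$ contributes at least $-\tau|u|$ to $\langle\vu,\vpsi\rangle$, whatever the corruption is. We sum over positions and use $\|\vw\|_1\le N\nu$ and $|\langle(\mA-\mM)\ve,\vpsi\rangle|\le N\rho_L\tau\|\ve\|$ to get
\[
\frac1N\langle\mM\ve,\vpsi\rangle\ge\tau\alpha\|\ve\|-2\tau\nu-\frac{\tau^2}4 .
\]
Substituting this in $\E\|\ve^+\|^2\le\|\ve\|^2-\frac2{NL}\langle\mM\ve,\vpsi\rangle+\tau^2/L$ gives the last bound.
\end{proof}

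\begin{lemma}[One Period]\label{lem:period}
Let $0<\alpha\le\mu(C)-\rho_L$ and $1\le T\le1+L/(2\alpha\sigma)$. If $\ve_T$ is the error after $T$ steps from $\ve_0$ with a fixed level $\tau$, then
\[
\E\|\ve_T\|^2\le\|\ve_0\|^2-\frac{2T\tau}L\big(\alpha\|\ve_0\|-2\nu-\tau\big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}, $\E\|\ve_t\|\ge\|\E\ve_t\|\ge\|\ve_0\|-t\sigma\tau/L$. The condition on $T$ then gives
\[
\alpha\sum_{t=0}^{T-1}\E\|\ve_t\|\ge T\big(\alpha\|\ve_0\|-\tau/4\big).
\]
Now sum the last bound of Lemma~\ref{lem:step} over $t=0,\dots,T-1$.
\end{proof}

\begin{theorem}[cQTRK Convergence Guarantee]\label{thm:det}
Suppose that $\kappa$, $s_0$ and $\alpha$ are positive numbers with
\[
\kappa\le\min\{q,1-q\}-\bcol,\qquad s_0\le s(q-\bcol),\qquad\alpha\le\min_j\mu(C_j)-\rho_L .
\]
Let $0<\theta\le\alpha\sqrt\kappa/(2\sigma)$ and $1\le T\le1+L/(2\alpha\sigma)$. For every $\tX^{(0)}$ and every multiple $k$ of $T$,
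\begin{equation}\label{eq:main}
\E\|\tX^{(k)}-\tX_\star\|_F^2\le(1-r)^k\|\tX^{(0)}-\tX_\star\|_F^2+H\,\frac{\|\tW\|_F^2}{mn},
\end{equation}
where
\[
r=\frac{\theta\alpha s_0}{4L},\qquad H=\frac{4\sigma}{s_0\sqrt\kappa}\max\Big\{\frac{10}\alpha,\frac2{s_0\sqrt\kappa}\Big\}^2 .
\]
\end{theorem}
\begin{proof}
Fix a column slice and condition on the iterate at the start of a period. Let $d=\|\ve_0\|$ be its error. Since $\alpha\le\sigma$, Lemma~\ref{lem:quantile} gives $\tau\le(\alpha d+\nu)/2$. By Lemma~\ref{lem:period},
\[
\E\|\ve_T\|^2\le d^2-\frac{T\tau}L(\alpha d-5\nu).
\]
Put $d_0=\nu\max\{10/\alpha,2/(s_0\sqrt\kappa)\}$.

If $d\ge d_0$, then $\alpha d-5\nu\ge\alpha d/2$, and $\tau\ge\theta s_0d/2$ by Lemma~\ref{lem:quantile}. Hence $\E\|\ve_T\|^2\le(1-Tr)d^2$. The hypotheses do not involve the noise, so we may apply this with $\nu=0$ and $d>0$ to see that $Tr\le1$.

If $d<d_0$, we use $5\nu\le\alpha d_0/2$ and $\tau\le\theta(\sigma d_0+\nu)/\sqrt\kappa\le1.1\,\theta\sigma d_0/\sqrt\kappa$. These give
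\[
\E\|\ve_T\|^2\le d^2+\frac{5T\tau\nu}L\le(1-Tr)d^2+Tr\Big(1+\frac{2.2\,\sigma}{s_0\sqrt\kappa}\Big)d_0^2 .
\]

As $s_0\sqrt\kappa\le\sigma$, both cases yield $\E\|\ve_T\|^2\le(1-Tr)d^2+TrH\nu^2$. We iterate over periods, use $1-Tr\le(1-r)^T$, and sum over the column slices.
\end{proof}

The next corollary covers every tensor for which the uncorrupted system has a unique solution, since then $\mu(\emptyset)>0$.

\begin{corollary}[Arbitrary Injective Tensors]\label{cor:any}
Let $0<a\le\mu(\emptyset)$, $b\ge\sigma$ and $\beta_0=a^2/(16b^2)$. Choose $L$ with $\rho_L\le a/4$, and let $q=1-2\beta_0$, $\theta=\beta_0/2$ and $T\le1+2L/(ab)$. For all corruptions with $\bcol\le\beta_0$, the bound~\eqref{eq:main} holds with $r=\beta_0a^2/(64L)$ and with $H$ depending only on $a$ and $b$.
\end{corollary}
\begin{proof}
For a unit vector $\vx$ and any set $S$, Cauchy--Schwarz gives $\|(\mA\vx)_S\|_1\le b\sqrt{|S|N}$. Thus $\mu(C_j)\ge a-2b\sqrt{\beta_0}=a/2$. If $|S|\ge(1-3\beta_0)N$, the same inequality for $S^c$ gives
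\[
\frac{\|(\mA\vx)_S\|}{\sqrt{|S|}}\ge\frac{\|(\mA\vx)_S\|_1}N\ge a-b\sqrt{3\beta_0}\ge\frac a2 .
\]
Apply Theorem~\ref{thm:det} with $\kappa=\beta_0$, $s_0=a/2$ and $\alpha=a/4$.
\end{proof}

\section{Random Measurement Tensors}\label{sec:random}
We now show that for random tensors the quantities in Theorem~\ref{thm:det} are bounded independently of $n$ and $p$. A random vector $\vy$ is \textit{$V$-subgaussian} if $\E e^{\langle\vy,\vv\rangle}\le e^{V^2\|\vv\|^2/2}$ for all $\vv$. We call $\tA$ a \textit{$V$-subgaussian tensor} if its row slices, viewed as vectors in $\R^{ln}$, are independent and $V$-subgaussian, with mean zero and identity covariance. A \textit{Gaussian tensor} has independent standard normal entries, so that $V=1$. In that case all real coordinates of $(\mGam_\omega)_{\omega\in\Omega}$ are independent standard normal variables.

The lemmas of this section assume
\begin{equation}\label{eq:m}
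0<\delta\le\tfrac12,\qquad m\ge c_1\delta^{-2}\big(l\log(1/\delta)+\log n\big),
\end{equation}
with $c_1$ sufficiently large. Positive constants $c,c_1,c_2,\dots$ depend only on $V$. We use three standard facts from~\cite{Ver}, each valid for all $t\ge0$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Let an $m\times d$ matrix have independent, centered, $V$-subgaussian rows with identity covariance. With probability at least $1-2e^{-t^2}$, its singular values are within $c_2(\sqrt d+t)$ of $\sqrt m$ (Theorem 4.6.1).
\item\label{F2} A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $bt$ with probability at most $e^{-t^2/2}$ (Gaussian concentration).
\item\label{F3} Let $\Lambda\le b\|\cdot\|$ be a seminorm, $\vy$ a $V$-subgaussian vector and $\vg$ a standard Gaussian vector. With probability at least $1-2e^{-t^2}$, we have $\Lambda(\vy)\le c_3(\E\Lambda(\vg)+bt)$. This is Talagrand's comparison inequality (Theorems 8.5.5 and 8.6.1).
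\end{enumerate}

\begin{lemma}[Spectral Bounds]\label{lem:spectral}
Let $\tA$ be a $V$-subgaussian tensor, assume~\eqref{eq:m}, and let $L\ge V^2(4l+16\log(1/\delta))$. Then $\E\sigma^2\le c_4$. With probability at least $1-e^{-c\delta^2m}$, all singular values of $\mA/\sqrt N$ lie in $[1/2,2]$ and $\rho_L\le12V\delta$.
\end{lemma}
\begin{proof}
Let $\mGam^\R_\omega$ be $[\re\mGam_\omega\ \ \im\mGam_\omega]$ if $d_\omega=2$ and $\mGam_\omega$ otherwise. Its rows satisfy the hypotheses of~\ref{F1}. If $d_\omega=2$, then $\|\mG_\omega\vv\|^2$ is the average of $\|\mGam^\R_\omega(\re\vv,-\im\vv)\|^2$ and $\|\mGam^\R_\omega(\im\vv,\re\vv)\|^2$. So the singular values of $\mG_\omega$ always lie between the extreme singular values of $\mGam_\omega^\R$. By~\eqref{eq:fourier} and a union bound, those of $\mA/\sqrt N$ are within $c_2(\sqrt{2l}+t)/\sqrt m$ of $1$ with probability at least $1-2ne^{-t^2}$. Integrating this tail bounds $\E\sigma^2$. Taking $t=\sqrt m/(4c_2)$ gives the interval $[1/2,2]$.

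Fix $\omega$, let $\vg_i$ be the rows of $\mG_\omega$, and let $\iota_i$ be the indicator of $\|\vg_i\|^2>L$. Passing from $\mA$ to $\mA-\mM$ multiplies $\vg_i$ by a number in $[0,\iota_i]$. A $V$-subgaussian vector $\vy\in\R^d$ satisfies
\[
\E e^{\|\vy\|^2/(4V^2)}=\E e^{\langle\vy,\vz\rangle/(\sqrt2V)}\le\E e^{\|\vz\|^2/4}=2^{d/2},
\]
where $\vz$ is an independent standard Gaussian vector. Applied to $\vg_i$, this gives $\E\iota_i\le2^le^{-L/(4V^2)}\le\delta^4$. Applied to $\vg_i\vv$ for a unit vector $\vv\in\K_\omega^l$, and combined with Cauchy--Schwarz, it gives
\[
\E\exp\big(\iota_i|\vg_i\vv|^2/(8V^2)\big)\le1+\sqrt2\,\delta^2\le e^{2\delta^2}.
\]
By Markov's inequality, $\sum_i\iota_i|\vg_i\vv|^2\le32V^2\delta^2m$ except with probability $e^{-2\delta^2m}$. Take a union bound over $\omega$ and over a $\frac12$-net of the unit sphere of $\K_\omega^l$ with at most $25^l$ points. We obtain $\rho_L\le2\sqrt{32}\,V\delta\le12V\delta$ except with probability $n25^le^{-2\delta^2m}$. By~\eqref{eq:m}, the two failure probabilities sum to at most $e^{-c\delta^2m}$.
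\end{proof}

\subsection{The Distribution of the Residual Entries}
To bound the margin, we show that the entries of $\mA\vx$ are distributed like a Gaussian sample, for all $\vx$ at once. A direct net argument needs $m$ of order $ln$, because a vector $\vx$ with a single frequency sees only $O(m)$ independent variables.

Cherapanamjeri and Nelson~\cite{CN} met this obstacle for $m$ randomized Hadamard transforms of size $n$, an analogue of the case $l=1$. They proved uniform concentration for $m$ of order $\log^5n$ by exposing groups of coordinates of $\vx$ in turn. We borrow that idea. In place of a separate deviation bound for each group we use a coupling, whose errors are orthogonal across frequencies. The cost of choosing $\vx$ adaptively is paid through the entropy of the choice, in the spirit of~\cite{RZ}. The basic coupling is Talagrand's.

\begin{lemma}[Triangular Coupling, \cite{Tal}]\label{lem:tal}
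Let the law of $\vy\in\R^d$ have density at most $1/P$ with respect to the standard Gaussian measure. There is a measurable function $\vy'$ of $\vy$ such that $\E\|\vy-\vy'\|^2\le2\log(1/P)$ and, for each $a$, the vector $(y'_a,\dots,y'_d)$ is standard Gaussian and independent of $(y_1,\dots,y_{a-1})$.
\end{lemma}
\begin{proof}
Let $F_a$ be the conditional distribution function of $y_a$ given $y_1,\dots,y_{a-1}$, and put $y_a'=\Phi^{-1}(F_a(y_a))$. This is a function of $y_1,\dots,y_a$ that is standard normal given $y_1,\dots,y_{a-1}$, which proves the second claim. Talagrand's inequality on the line~\cite{Tal} says that the monotone coupling of a law with the standard normal law has mean squared distance at most twice their relative entropy. Apply it conditionally and sum over $a$. By the chain rule, $\E\|\vy-\vy'\|^2$ is at most twice the relative entropy of the law of $\vy$, and that entropy is at most $\log(1/P)$.
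\end{proof}

\begin{lemma}[Adaptive Error Direction]\label{lem:coupling}
Let $\tA$ be Gaussian and assume~\eqref{eq:m}. Let the unit vector $\vx\in\R^{ln}$ be any measurable function of $\tA$. On an extension of the probability space there is a random vector $\vz\in\R^N$, each entry of which is standard normal, such that $\E\|\mA\vx-\vz\|^2\le\delta^2N$.
\end{lemma}
\begin{proof}
\textit{Step 1: rounding.} Let $\varepsilon$ be a small absolute multiple of $\delta^2$. For each $\omega$, round $\|\vx_\omega\|$ down to a multiple of $\varepsilon/\sqrt n$. Round the direction of $\vx_\omega$ to a fixed $\varepsilon$-net of the unit sphere of $\K_\omega^l$ with at most $(3/\varepsilon)^{2l}$ points. The resulting vector $\tilde\vx$ satisfies $\|\tilde\vx\|\le1$ and $\|\vx-\tilde\vx\|\le2\varepsilon$. The number of possible pairs $(\omega,\tilde\vx_\omega)$ is at most
\[
n(1+\sqrt n/\varepsilon)(3/\varepsilon)^{2l}\le e^D,\qquad D=3l\log(3/\varepsilon)+2\log n .
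\]

\textit{Step 2: grouping the frequencies.} Rank the frequencies by decreasing $\|\tilde\vx_\omega\|$, breaking ties by index. For $0\le t\le J=\lfloor\log_2|\Omega|\rfloor$, let $I_t$ be the set of frequencies with rank in $[2^t,2^{t+1})$. Let $\xi_t$ be the ordered list of the pairs $(\omega,\tilde\vx_\omega)$ with rank below $2^{t+1}$. It takes at most $N_t=\exp(2^{t+1}D)$ values. It determines $\xi_0,\dots,\xi_{t-1}$, the set $I_t$, and
\[
\lambda_t=\max_{\omega\in I_t}\|\tilde\vx_\omega\|^2,
\]
which is the squared norm at rank $2^t$. The ranges of ranks $(2^{t-1},2^t]$ are disjoint, and each has at least $2^{t-1}$ members. Since $\|\tilde\vx\|\le1$, it follows that
\begin{equation}\label{eq:weights}
\lambda_t\le2^{-t},\qquad\sum_t2^t\lambda_t\le2 .
\end{equation}
Let $\vy_t$ list the real coordinates of $(\mGam_\omega)_{\omega\in I_t}$ in order of rank. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\xi_t,\vy_0,\dots,\vy_{t-1}$, and let $\mathcal F_{J+1}$ be generated by $\tA$. These $\sigma$-algebras increase with $t$.

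\textit{Step 3: coupling each group.} Fix $t$ and a value $\xi$ with $P=\Prob(\xi_t=\xi)>0$. On the event $\{\xi_t=\xi\}$, the vector $(\vy_0,\dots,\vy_t)$ is a fixed list of distinct real coordinates of $(\mGam_\omega)_\omega$. Its conditional law given this event therefore has density at most $1/P$ with respect to the standard Gaussian measure. Apply Lemma~\ref{lem:tal} to this law, and keep only the last block $\vy_t'$ of the output. Doing so for every $\xi$ defines $\vy_t'$, and hence matrices $\mGam'_\omega$ for $\omega\in I_t$.

By construction, $\vy'_t$ is $\mathcal F_{t+1}$-measurable and is standard Gaussian given $\mathcal F_t$. Let $P_t$ be the probability of the observed value of $\xi_t$. Then
\[
\E\big(\|\vy_t-\vy_t'\|^2\mid\xi_t\big)\le2\log\frac1{P_t}\le2\log N_t+\frac2{N_tP_t},\qquad\E\frac1{P_t}\le N_t .
\]
As $\lambda_t$ is a function of $\xi_t$, we conclude from~\eqref{eq:weights} that
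\begin{equation}\label{eq:cost}
\E\sum_\omega\|(\mGam_\omega-\mGam'_\omega)\tilde\vx_\omega\|^2
\le\sum_t\E\big(\lambda_t\|\vy_t-\vy'_t\|^2\big)
\le\sum_t\big(2^{t+2}D\,\E\lambda_t+2^{1-t}\big)\le8D+4 .
\end{equation}

\textit{Step 4: the coupled entries are normal.} Let $\mA'$ be the matrix that corresponds to $(\mGam'_\omega)_\omega$ through~\eqref{eq:fourier}. With $g$ independent of $\tA$, define
\[
z_{ih}=(\mA'\tilde\vx)_{ih}+\sqrt{1-\|\tilde\vx\|^2}\,g .
\]
Fix $(i,h)$. Then $z_{ih}=\sum_{t=0}^{J+1}\Delta_t$, where $\Delta_{J+1}$ is the term with $g$ and
\[
\Delta_t=\sum_{\omega\in I_t}\re\big((\mGam'_\omega\tilde\vx_\omega)_i\,\chi_\omega(h)\big),\qquad t\le J .
\]
Given $\mathcal F_t$, the variable $\Delta_t$ is centered normal with an $\mathcal F_t$-measurable variance $v_t$. Here $v_t=\sum_{\omega\in I_t}\|\tilde\vx_\omega\|^2$ for $t\le J$, and $v_{J+1}=1-\|\tilde\vx\|^2$. Moreover $\Delta_0,\dots,\Delta_{t-1}$ are $\mathcal F_t$-measurable. Conditioning successively on $\mathcal F_{J+1},\dots,\mathcal F_0$ gives
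\[
\E\prod_{t=0}^{J+1}\exp\big(\mathrm iu\Delta_t+u^2v_t/2\big)=1\qquad\text{for all }u\in\R .
\]
Since $\sum_tv_t=1$ always, $\E e^{\mathrm iuz_{ih}}=e^{-u^2/2}$, and $z_{ih}$ is standard normal.

\textit{Step 5: the total error.} We apply the second identity in~\eqref{eq:fourier} to $\mA-\mA'$. Together with~\eqref{eq:cost} and $1-\|\tilde\vx\|^2\le4\varepsilon$, it gives
\[
\Big(\frac{\E\|\mA\vx-\vz\|^2}N\Big)^{1/2}\le2\varepsilon(\E\sigma^2)^{1/2}+\sqrt{\frac{8D+4}m}+2\sqrt\varepsilon .
\]
This is at most $\delta$ by Lemma~\ref{lem:spectral}, the choice of $\varepsilon$, and~\eqref{eq:m}.
\end{proof}

\begin{lemma}[Uniform Residual Statistics]\label{lem:uniform}
Let $\tA$ be Gaussian and assume~\eqref{eq:m}.
\begin{enumerate}[(a)]
\item Fix $1$-Lipschitz functions $\phi_{ih}:\R\to\R$. With probability at least $1-e^{-\delta^2m/2}$, every unit vector $\vx$ satisfies
\[
\frac1N\sum_{i,h}\phi_{ih}\big((\mA\vx)_{ih}\big)\ge\frac1N\sum_{i,h}\E\phi_{ih}(g)-2\delta .
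\]
\item For $0<\zeta<1$, let $\Lambda_\zeta(\tA)=\max_{\|\vx\|=1}\max_{|S|\le\zeta N}\|(\mA\vx)_S\|/\sqrt N$. Then $\E\Lambda_\zeta(\tA)\le\delta+(3\zeta)^{1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F(\tA)=\max_{\|\vx\|=1}N^{-1}\sum_{i,h}[\E\phi_{ih}(g)-\phi_{ih}((\mA\vx)_{ih})]$. By monotone convergence, it suffices to bound $\E F$ and $\E\Lambda_\zeta$ with $\vx$ restricted to an arbitrary finite set of unit vectors. In each case apply Lemma~\ref{lem:coupling} to the first maximizer in that set. Replacing $\mA\vx$ by $\vz$ changes either expression by at most $\|\mA\vx-\vz\|/\sqrt N$, whose mean is at most $\delta$.

After this replacement the expression for $F$ has mean zero, so $\E F\le\delta$. By H\"older's inequality the expression for $\Lambda_\zeta$ is at most $(\zeta N^{-1}\sum z_{ih}^4)^{1/4}$, whose mean is at most $(3\zeta)^{1/4}$. This proves (b). Finally,
\begin{equation}\label{eq:lip}
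\|\mA\|/\sqrt N\le\|\mA\|_F/\sqrt N=\|\tA\|_F/\sqrt m
\end{equation}
for every tensor, so $F$ is $m^{-1/2}$-Lipschitz. Part (a) follows from~\ref{F2}.
\end{proof}

\subsection{Convergence for Gaussian and Subgaussian Tensors}
Let $t_\star=\sqrt{2\log2}$ and $\beta_\star=\Prob(|g|>t_\star)\approx0.239$. The event $\{|g|>t_\star\}$ carries exactly half of $\E|g|$.

\begin{theorem}[cQTRK on Gaussian Tensors]\label{thm:gauss}
Let $\tA$ be Gaussian and $0<\gamma\le1/5$. Consider either of the following classes of corruptions.
\begin{enumerate}[(a)]
\item Adversarial positions: all $\tB_{\mathrm{corr}}$ with $\bcol\le\beta_\star-\gamma$. Here put $\kappa=1/4$ and $p'=1$.
\item Positions independent of $\tA$: all $\tB_{\mathrm{corr}}$ with $C_j\subseteq\bar C_j$ for every $j$, where the $\bar C_j$ are fixed sets of size at most $(1/2-\gamma)N$, unknown to the algorithm. Here put $\kappa=\gamma$ and $p'=p$.
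\end{enumerate}
Let $\delta=\min\{\gamma,\kappa^2\}/28$ and $m\ge c_1\delta^{-2}(l\log(1/\delta)+\log n)$. Run cQTRK with
\[
q=\tfrac12,\qquad\theta=\tfrac14\gamma\sqrt\kappa,\qquad L=4l+16\log(1/\delta),\qquad1\le T\le l .
\]
With probability at least $1-(p'+2)e^{-c\delta^2m}$ over $\tA$, the following holds for all $\tX_\star$, $\tX^{(0)}$ and $\tW$, all corruptions in the class, and all multiples $k$ of $T$:
\[
\E\|\tX^{(k)}-\tX_\star\|_F^2\le\Big(1-\frac{\gamma^2\kappa^{3/2}}{32L}\Big)^k\|\tX^{(0)}-\tX_\star\|_F^2+H_\gamma\frac{\|\tW\|_F^2}{mn}.
\]
The expectation is over the sampled row slices, $c$ and $c_1$ are absolute, and $H_\gamma$ depends only on $\gamma$.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:spectral}, where $\sigma\le2$ and $\rho_L\le12\delta$, and on the events given by the $p'+1$ applications of Lemma~\ref{lem:uniform}(a) below. Let $\vx$ be any unit vector and $\vu=\mA\vx$.

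We first bound the margin. In case (a), use the $1$-Lipschitz function $\phi(u)=|u|-2(|u|-t_\star)_+$. Since $\E(|g|-t_\star)_+=\frac12\E|g|-t_\star\beta_\star$, we have $\E\phi(g)=2t_\star\beta_\star$. Every set $C$ satisfies $\|\vu_C\|_1\le t_\star|C|+\sum_{i,h}(|u_{ih}|-t_\star)_+$. If $|C|\le(\beta_\star-\gamma)N$, we therefore get
\[
\frac{\|\vu\|_1-2\|\vu_C\|_1}N\ge\frac1N\sum_{i,h}\phi(u_{ih})-2t_\star(\beta_\star-\gamma)\ge2t_\star\gamma-2\delta .
\]
In case (b), for each $j$ take $\phi_{ih}(u)=-|u|$ on $\bar C_j$ and $\phi_{ih}(u)=|u|$ elsewhere. This gives $\mu(C_j)\ge\mu(\bar C_j)\ge2\gamma\sqrt{2/\pi}-2\delta$. In both cases,
\[
\min_j\mu(C_j)-\rho_L\ge\tfrac32\gamma-14\delta\ge\gamma .
\]

Next take $\phi(u)=-(\kappa-|u|)_+$, and note that $\E(\kappa-|g|)_+\le\kappa^2/\sqrt{2\pi}\le0.4\kappa^2$. For $|S|\ge\kappa N$,
\[
\frac{\|\vu_S\|}{\sqrt{|S|}}\ge\frac{\|\vu_S\|_1}{|S|}\ge\kappa-\frac1{\kappa N}\sum_{i,h}(\kappa-|u_{ih}|)_+\ge0.6\kappa-\frac{2\delta}\kappa\ge\frac\kappa2 .
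\]
Since $\frac12-\bcol\ge\kappa$, we have $s(\frac12-\bcol)\ge\kappa/2$. Theorem~\ref{thm:det} now applies with $\alpha=\gamma$ and $s_0=\kappa/2$.
\end{proof}

\begin{remark}
Once $\tA$ and the iterate are stored in the Fourier domain, a step costs $O(pn(l+\log n))$ operations, and a quantile computation costs $m$ times as much. Fix $\gamma$, and take $T=l$ and $\tW=0$. Relative mean squared error $\varepsilon$ is then reached after $O(l\log(1/\varepsilon))$ steps and only $O(\log(1/\varepsilon))$ evaluations of the full residual. QTRK evaluates the full residual at every step.
\end{remark}

\begin{theorem}[cQTRK on Subgaussian Tensors]\label{thm:subg}
For every $V\ge1$ there are positive constants $\beta_0,c,c_5,H$ with the following property. Let $\tA$ be a $V$-subgaussian tensor with $m\ge c_5(l+\log n)$. Run cQTRK with $q=1-2\beta_0$, $\theta=\beta_0/2$, $L=c_5l$ and $T\le l$. With probability at least $1-3e^{-cm}$, the bound~\eqref{eq:main} holds with $r=c/l$ for all $\tX_\star$, $\tX^{(0)}$, $\tW$ and all corruptions with $\bcol\le\beta_0$.
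\end{theorem}
\begin{proof}
Choose $\zeta\in(0,1)$, put $a=\sqrt\zeta/11$, and then choose $\delta\le1/2$, all depending only on $V$, such that $c_3(2\delta+(3\zeta)^{1/4})\le1/4$ and $12V\delta\le a/4$. Take $c_5$ large enough for the hypotheses of Lemmas~\ref{lem:spectral} and~\ref{lem:uniform}.

By independence of its row slices, $\tA$ is a $V$-subgaussian vector in $\R^{mln}$. The function $\Lambda_\zeta$ is a seminorm, and it is at most $m^{-1/2}\|\cdot\|_F$ by~\eqref{eq:lip}. Lemma~\ref{lem:uniform}(b) and~\ref{F3} give $\Lambda_\zeta(\tA)\le1/4$ with probability at least $1-2e^{-\delta^2m}$. Suppose that this event and the event of Lemma~\ref{lem:spectral} both hold.

Let $\vu=\mA\vx$ with $\|\vx\|=1$, so that $N/4\le\|\vu\|^2\le4N$. The set $S$ where $|u_{ih}|>2/\sqrt\zeta$ has at most $\zeta N$ elements. Hence
\[
\frac2{\sqrt\zeta}\|\vu\|_1\ge\|\vu_{S^c}\|^2\ge\frac N4-\frac N{16}.
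\]
Thus $\mu(\emptyset)\ge3\sqrt\zeta/32\ge a$, and Corollary~\ref{cor:any} applies with $b=2$.
\end{proof}

\section{A Discussion of Optimality}\label{sec:opt}
We examine in turn the rate, the two thresholds, and the number of row slices in Theorem~\ref{thm:gauss}.

\begin{remark}
Suppose that a step moves the iterate within the row space of $\mA_i$, with $i$ uniform, as in TRK and cQTRK. Then $\E\|\ve^+\|^2\ge\|\ve\|^2-\langle\ve,\E(\mA_i^\dagger\mA_i)\ve\rangle$. The matrix $\E(\mA_i^\dagger\mA_i)$ has order $ln$ and trace at most $n$, so it has an eigenvalue at most $1/l$. No such step can guarantee a factor below $1-1/l$, even without corruptions.
\end{remark}

\begin{remark}\label{rem:half}
Let $|C|=N/2$ and $\vx\ne0$, and let $\vb$ equal $\mA\vx$ on $C$ and $0$ elsewhere. These data arise from the signal $0$ corrupted on $C$, and also from the signal $\vx$ corrupted on $C^c$. So the threshold $1/2$ in Theorem~\ref{thm:gauss}(b) is optimal for every method. Placed in a single column slice, this example has $\beta\le1/(2p)$. Hence no bound on $\beta$ that is independent of $p$ can ensure recovery of all of $\tX_\star$. Our proofs do apply to each column slice separately. Thus, for any $\beta$, case (a) recovers all but a proportion at most $\beta/(\beta_\star-\gamma)$ of the column slices.
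\end{remark}

The next result shows that the margin condition of Theorem~\ref{thm:det} cannot be dropped. For the rest of this section, $p=1$.

\begin{proposition}[Necessity of the Margin]\label{prop:margin}
Let $\tW=0$, $|C|/N<\min\{q,1-q\}$ and $\mu(C)\le-\rho_L$. For all $\theta$, $T$ and $k$, there are a corruption supported in $C$ and an initial error of norm $1$ for which cQTRK has $\E\|\ve_k\|\ge1$.
\end{proposition}
\begin{proof}
Let $\ve_0=\vv$ be a unit vector attaining $\mu(C)$, and let the corruption be $t\sign(\mA\vv)$ on $C$. By Lemma~\ref{lem:quantile} and the first bound of Lemma~\ref{lem:step}, the first $k$ iterates and clipping levels are bounded independently of $t$. So for large $t$, the clipped residual equals $-\tau\sign(\mA\vv)$ at all positions of $C$ where $\mA\vv$ is nonzero, throughout these steps. Then $\langle\mM\vv,\vpsi\rangle\le\tau N(\mu(C)+\rho_L)\le0$. By~\eqref{eq:mean}, $\E\langle\ve_k,\vv\rangle\ge\langle\ve_0,\vv\rangle=1$.
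\end{proof}

If $\tA$ is Gaussian and $\vv$ is a coordinate vector, then $\mA\vv$ has $N$ independent standard normal entries. Fix $\beta\in(\beta_\star,1/2)$ and let $C$ contain the $\lfloor\beta N\rfloor$ largest of them in magnitude. By the law of large numbers, there is $c_\beta>0$ such that $\mu(C)\le-c_\beta$ with probability tending to $1$ as $N\to\infty$. Proposition~\ref{prop:margin} then applies to cQTRK with $q=1/2$ whenever $\rho_L\le c_\beta$. In this sense $\beta_\star$ is sharp for cQTRK. We make no such claim for other methods.

We turn to the number of row slices. Clearly $m\ge l$ is needed for $\mA$ to be injective. Call a method \textit{$\Theta$-stable on $C$} if its iterates satisfy
\[
\limsup_{k\to\infty}\E\|\mA(\vx^{(k)}-\vx_\star)\|^2\le\Theta^2\|\vw\|^2
\]
for every signal $\vx_\star$, all noise $\vw$, and all corruptions supported in $C$. When $C=\emptyset$, least squares is $1$-stable for every $m$. In the setting of Theorem~\ref{thm:gauss}, cQTRK with $T=1$ is $2\sqrt{H_\gamma}$-stable. Corruptions force the term $\log n$, even if their positions are known.

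\begin{theorem}[Necessity of $\log n$ Row Slices]\label{thm:lower}
Let $0<\beta\le1/2$ and $\Theta\ge1$. For each large $n$ and each $m$ there is a fixed set $C$ with $|C|\le\beta N$ such that the following holds for some $c=c(\beta,\Theta)>0$. If $\tA$ is Gaussian and $m\le c\log n$, then with probability tending to $1$ as $n\to\infty$, we have $\mu(C)<0$ and no method is $\Theta$-stable on $C$.
\end{theorem}
\begin{proof}
Let $|h|$ be the cyclic distance from $h$ to $0$, and let $C=\{(i,h):|h|\le\beta n/3\}$. Then $|C|\le\beta N$ for $n\ge3/\beta$. Fix an integer $d>48\Theta/\beta^2$. For large $n$, the range $0<\omega<n/2$ contains at least $n/(8d)$ disjoint runs of $2d-1$ consecutive frequencies. Call a run \textit{flat} if $|(\mG_\omega)_{i1}-1|\le d^{-2}$ for all $i\in[m]$ and all $\omega$ in the run. These entries are independent with density $e^{-|z|^2}/\pi$ on $\C$, so each condition has probability at least $(ed)^{-4}$. With $c=1/(16d\log(ed))$, a run is flat with probability at least $(ed)^{-8dm}\ge n^{-1/2}$. Some run is therefore flat with probability at least $1-e^{-\sqrt n/(8d)}$.

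Let $\omega_0$ be the center of a flat run, and put $a_t=1-|t|/d$ for $|t|<d$, so that $\sum_ta_t=d$. Define $\vx$ by $\vx_{\omega_0+t}=(a_t/\sqrt2,0,\dots,0)$, with all other frequencies zero. By~\eqref{eq:fourier}, every entry $(\mA\vx)_{ih}$ is within $1/d$ of the modulated Fej\'er kernel
\[
f(h)=\sum_{|t|<d}a_t\re\chi_{\omega_0+t}(h)=\cos\Big(\frac{2\pi\omega_0h}n\Big)\,\frac{\sin^2(\pi dh/n)}{d\sin^2(\pi h/n)} .
\]
We have $|f|\le d$ and $n^{-1}\sum_hf(h)^2=\frac12\sum_ta_t^2\ge d/4$. Thus $n^{-1}\sum_h|f(h)|\ge1/4$, and
\[
\|\mA\vx\|/\sqrt N\ge\|\mA\vx\|_1/N\ge\tfrac14-\tfrac1d\ge\tfrac18 .
\]
Outside $C$ we have $|\sin(\pi h/n)|\ge2\beta/3$, so there
\[
|(\mA\vx)_{ih}|\le\frac9{4d\beta^2}+\frac1d\le\frac3{d\beta^2}<\frac1{16\Theta}.
\]
It follows that $\mu(C)<0$ and $\|\mA\vx\|>\Theta\|(\mA\vx)_{C^c}\|$.

Let $\vb$ equal $\mA\vx$ on $C$ and $0$ elsewhere. These data arise from the signal $0$ with corruptions on $C$ and no noise. They also arise from the signal $\vx$ with no corruptions and noise of norm $\|(\mA\vx)_{C^c}\|$. For a $\Theta$-stable method, the first description forces $\E\|\mA\vx^{(k)}\|^2\to0$. The second then forces $\|\mA\vx\|\le\Theta\|(\mA\vx)_{C^c}\|$, a contradiction.
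\end{proof}

\section{Conclusion}
A quantile-based tensor Kaczmarz method does not need any uncorrupted row slice. With clipping in place of rejection, the proportion of adversarial corruptions tolerated on Gaussian tensors rises from below $1/(pn)$ to any constant below $\beta_\star\approx0.239$ in every column slice. The rate keeps the order of TRK on uncorrupted data, and the number of row slices has the optimal order $l+\log n$. Our results are theoretical: the constants are conservative, and we report no experiments. For a general deterministic tensor, the rate in Theorem~\ref{thm:det} may be well below that of TRK. It would be useful to choose $\theta$ and $L$ from the data, and to decide whether the term $\log n$ can be avoided when the corrupted positions are uniformly random.

\end{document}
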